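# Efficient Learning of Hidden Markov Models Takes Correlations of Order log log T

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a method of moments estimate a *hidden Markov model* (HMM) as accurately as maximum likelihood, and if so, how many observations must each moment involve? We answer this for HMMs with a well-conditioned noisy sensor and states that are persistent and not rare. Transition probabilities may be arbitrarily small. Let $T$ be the time-constant of the hidden chain. We prove that non-consecutive correlations of order $\Theta(\log\log T)$ are sufficient, and in the worst case necessary, to retain any prescribed fraction of the Fisher information. Consecutive correlations can require order $\Omega(\log T)$. For chains that switch rarely between multi-state regimes, we determine the efficiency at every order $d$. With all lags and optimal weights, it is $T^{-2^{2-d}}$, up to constants independent of $d$ and $T$. Pairs therefore lose a factor $T$, triplets lose $\sqrt T$, and each further observation takes a square root of the loss.

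## 1. Introduction

An HMM consists of a Markov chain $x_k\in\{1,\dots,X\}$ and conditionally independent observations $y_k\in\{1,\dots,Y\}$, with

$$P_{ab}=\Pr[x_{k+1}=b\mid x_k=a],\qquad B_{aj}=\Pr[y_k=j\mid x_k=a].$$

Methods of moments recover these matrices from the frequencies of pairs or triplets of observations. They read the data once and avoid a search over the likelihood surface. In return, they are less accurate than *maximum likelihood* (ML).

Mattila et al. (2020) proposed to recover some of the lost accuracy by counting tuples whose entries are not adjacent in time. They proved consistency and observed an improvement in experiments. They left open what optimal weights would gain and how large the asymptotic covariance is. Behind both questions lies a more basic one: *how much of the information in the likelihood do lagged tuples contain?*

We find that the answer depends on how precisely a polynomial in the observations can locate a rare transition. An average over a long window detects a transition but blurs its position. An average over a short window is precise but noisy. A product of averages can do both, provided that each window length is at most about the square of the previous one. Reaching the time-constant $T$ by repeated squaring takes about $\log_2\log T$ factors. We turn this idea into nearly efficient moment conditions, and show that no choice of lags or weights avoids the $\log\log T$.

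### 1.1. Main Results and Outline

Let $\mathrm{eff}_d$ be the asymptotic efficiency, relative to ML and in the worst direction, of the best estimator based on $d$-tuples with arbitrary lags. Under the assumptions of Section 2, for both known and unknown sensors, we prove the following:

- If $d\ge C\log\log(T+3)$, then $\mathrm{eff}_d\ge1-Cd^{-\gamma}$ (Theorem 1). The constants do not depend on the smallest transition probability, and the moments can be collected in one sweep.
- For every two-scale chain with at least two multi-state regimes, $\mathrm{eff}_d\asymp T^{-2^{2-d}}$, uniformly in $d$ (Theorem 2). For consecutive $d$-tuples, the efficiency is at most $C^d/T$.
- The worst-case order needed for any fixed efficiency in $(0,1)$ is therefore $\Theta(\log\log T)$, exponentially less than without lags (Corollary 1).

Section 2 formulates the problem and Section 3 collects basic estimates. Section 4 constructs the moment conditions, and Section 5 proves the sharp law. Earlier work is discussed in Section 6.

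## 2. Preliminaries

### 2.1. Notation

The vector of ones is $\mathbb 1$ and the indicator function is $\mathrm I\{\cdot\}$. Matrix inequalities are elementwise. Constants $C,c>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $\kappa$ introduced below.

### 2.2. Hidden Markov Models

The process $(x_k,y_k)_{k\in\mathbb Z}$ is stationary, with state distribution $\pi$ and $X\ge2$. Its *time-constant* is $T=1/(1-|\lambda_2|)$, where $\lambda_2$ is the eigenvalue of $P$ with the second largest modulus.

We write $S$ for the time shift, $\mathcal F_t$ for the σ-field of $(x_k,y_k)_{k\le t}$, and $\mathbb E_c$ for expectation given $x_0=c$. The time-reversed process is an HMM with the same sensor and transition matrix $P^*_{ab}=\pi_bP_{ba}/\pi_a$.

A function of the process is *local* if it depends on finitely many times. For local $f$, let

$$\sigma_L^2(f)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{j<n}f\circ S^{jL},\qquad \sigma=\sigma_1 .$$

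Each $\sigma_L$ is a seminorm. Splitting time into residue classes gives $\sigma^2(f)\le L\sigma_L^2(f)$.

### 2.3. Problem Formulation

Fix $\kappa>0$.

**Assumption 1.** We have $P>0$, and $P_{aa}\ge\kappa$ and $\pi_a\ge\kappa$ for every state $a$. Moreover $B\ge\kappa$, and $B$ has full row rank with smallest singular value at least $\kappa$.

**Assumption 2.** Either $B$ is known, or the smallest singular value of $P$ is at least $\kappa$.

Both assumptions hold throughout. They imply $X,Y\le1/\kappa$. They put no bound on $T$ and allow non-reversible chains with several time-scales.

A *direction* is a perturbation $\xi=(V,W)$ of $(P,B)$ with $V\mathbb 1=0$ and $W\mathbb 1=0$. For a known sensor, $W=0$. We write $\partial_\xi\mathbb Ef$ for the derivative of the stationary mean of $f$, with the function $f$ held fixed. Let $I(\xi)$ be the limit of $N^{-1}$ times the Fisher information of $y_1,\dots,y_N$ in direction $\xi$. This quadratic form is the inverse of the asymptotic covariance of ML (Bickel et al., 1998; Cappé et al., 2005).

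A function of the observations has *order $d$* if it is a finite sum of functions that each depend on at most $d$ observations. Its time average is a linear combination of lagged $d$-tuple frequencies. With $0/0=0$, define

$$I_d(\xi)=\sup_{f\text{ of order }d}\frac{(\partial_\xi\mathbb Ef)^2}{\sigma^2(f)},\qquad \mathrm{eff}_d=\inf_{\xi\ne0}\frac{I_d(\xi)}{I(\xi)}.\tag{1}$$

The Cramér–Rao inequality gives $I_d\le I$. Both $\sqrt{I_d}$ and $\sqrt I$ are seminorms. We define $\mathrm{eff}_d^{\rm con}$ in the same way, using only functions of $d$ consecutive observations.

**Problem 1.** Determine how $\mathrm{eff}_d$ depends on $d$ and $T$.

The quantity (1) has the following standard meaning. If the supremum is restricted to the span of a finite list of moments, it is the inverse asymptotic covariance of optimally weighted moment-matching on that list (Hansen, 1982).

Conversely, consider an estimator that is a differentiable function of finitely many $d$-tuple frequencies and is consistent near the true parameter. The pair-based algorithm of Mattila et al. (2020) is an example. By the delta method, its estimate of a linear functional $\chi$ has asymptotic variance $\sigma^2(f)$ for some $f$ of order $d$. Consistency forces $\partial_\xi\mathbb Ef=\chi(\xi)$. If $\chi$ is the Fisher inner product with $\xi$, this variance is at least $I(\xi)/I_d(\xi)$ times that of ML.

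## 3. Moments and Scores in HMMs

By Assumption 1, there are functions $\varphi_a$ with

$$|\varphi_a|\lesssim1,\qquad \mathbb E[\varphi_a(y_k)\mid x]=\mathrm I\{x_k=a\},\qquad\sum_a\varphi_a=1 .$$

Indeed, take the columns of a right inverse of $B$ for $a<X$, and define $\varphi_X$ by the last identity.

### 3.1. Path Weights

Let $q_{ab}$ be the largest product of transition probabilities along a path from $a$ to $b$, with $q_{aa}=1$. The reversed chain satisfies Assumption 1 and has weights $q^*_{ab}\asymp q_{ba}$.

**Lemma 1.** *For all states $a,b,c$:*

1. *$q_{ab}q_{bc}\le q_{ac}$ and $[P^X]_{ab}\asymp q_{ab}$.*
2. *Starting from $a$, the probability of visiting $b$ by time $t\ge1$ is $\lesssim t^Xq_{ab}$.*
3. *$q_{ba}\gtrsim q_{ab}^X$ and $q_{ab}\gtrsim T^{-X}$.*

*Proof.* The first claim follows by concatenating paths, and by padding a best simple path with self-loops.

For the second, erase the loops of the trajectory. What remains is a simple path whose edges are traversed at increasing times. There are $\lesssim t^X$ choices of the path and the times, and each has probability at most $q_{ab}$.

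For the third, consider the set of states reachable from $b$ through edges of probability at least $\kappa P_{ab}/X^2$. If it excluded $a$, the stationary flow out of it would be less than $\kappa P_{ab}$, while the flow into it would be at least $\kappa P_{ab}$. Hence $q_{ba}\gtrsim P_{ab}^X$. Multiplying along a best path gives $q_{ba}\gtrsim q_{ab}^X$.

Finally, by the Markov chain tree theorem, the spanning trees directed towards $b$ have total weight $\pi_b\prod_{i\ge2}(1-\lambda_i)\ge\kappa T^{-X}$. Each tree has weight at most $q_{ab}$. ∎

### 3.2. Block Scores

Fix $\xi$ and define

$$s_L=s_L(x_0,y_{1:L},x_L)=\partial_\xi\log\Pr[y_{1:L},x_L\mid x_0],\qquad J_L=\mathbb Es_L^2 .$$

Suppose that the states $(x_{jL})_{j\in\mathbb Z}$ are revealed along with the observations. Apart from the term of the initial state, the score is then the sum of the martingale differences $s_L\circ S^{jL}$. The data-processing and Cramér–Rao inequalities give

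$$J_{L+L'}\le J_L+J_{L'},\qquad L\,I(\xi)\le J_L,\qquad(\partial_\xi\mathbb Eg)^2\le J_L\,\sigma_L^2(g),\tag{2}$$

where $g$ is any local function of the observations and the revealed states. Also, $\partial_\xi\mathbb Es_L=\sigma_L^2(s_L)=J_L$.

Define

$$\|\xi\|^2=\sum_{a\ne b}\frac{V_{ab}^2}{q_{ab}}+\|W\|_{\rm F}^2 .$$

Then $|V_{cc'}|\lesssim\|\xi\|\sqrt{q_{cc'}}$, also when $c=c'$. The probability $\Pr[y_{1:X},x_X=b\mid x_0=a]$ is $\asymp q_{ab}$. The absolute value of its derivative is

$$\lesssim\sum_{c,c'}q_{ac}|V_{cc'}|q_{c'b}+\|W\|_{\rm F}\,q_{ab}\lesssim\|\xi\|\sqrt{q_{ab}} .$$

Therefore

$$I(\xi)\le J_X\lesssim\|\xi\|^2.\tag{3}$$

## 4. Efficient Estimation from Non-Consecutive Tuples

By (2), the block scores carry at least as much information as the likelihood. They are not observable, because they depend on the hidden states at the two ends of the block. We will replace these states by low-order functions of the observations outside the block.

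### 4.1. Gates

A *forward gate of size $\lambda(\cdot)$* is a local function $G$ of $y_1,y_2,\dots$ such that, for every state $c$ and every $t\ge0$,

$$\mathbb E_cG^2\le\lambda(c),\qquad \mathbb E_c\big(G-\mathbb E[G\mid\mathcal F_t]\big)^2\le\frac{\lambda(c)}{(1+t)^2}.$$

A *backward gate* is the same object for the reversed process, so it is a function of $y_{-1},y_{-2},\dots$. The constant $1$ is a gate of size $1$. Set

$$M=2X+6,\qquad A=X+MX,\qquad K=2A+8,\qquad R=XK.$$

**Lemma 2.** *For every integer $\ell\ge8R$, there are forward gates $\Phi_1,\dots,\Phi_X$ of order $\lesssim\log\log(T+3)$ such that $\Phi_b$ has size $\lambda(c)\lesssim\ell^{A+2}q_{cb}$, and $\sum_b\Phi_b-1$ has size $\lesssim1/\ell$.*

*Proof.* Let $\ell_j=\ell^{2^{j-1}}$, and let $m\ge1$ be the least index with $\ell_m\ge1/\min_{a,b}q_{ab}$. By Lemma 1, $m\lesssim\log\log(T+3)$.

*Construction.* Window $j$ consists of the times in $(\ell_j/2,\ell_j]$. Choose $R$ disjoint subsets of it, each with at least $\ell_j/(4R)$ elements. Let $\bar\varphi_{ji}(v)$ be the average of $\varphi_v(y_k)$ over the $i$th subset. For a set $\mathcal C$ of states, put

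$$U_j(\mathcal C)=\sum_{\operatorname{mode}(v_1,\dots,v_R)\in\mathcal C}\ \prod_{i=1}^R\bar\varphi_{ji}(v_i).$$

Here the mode is the most frequent entry, with ties broken by a fixed rule. It occurs at least $K$ times. Note that $\sum_vU_j(\{v\})=1$.

Given $x$, the vectors $\bar\varphi_{ji}$ are independent and bounded, with variances $\lesssim1/\ell_j$. Their means are probability vectors supported on the states visited in window $j$. This has three consequences, all conditional on $x$:

- $U_j(\mathcal C)$ has mean in $[0,1]$ and variance $\lesssim1/\ell_j$. Hence any product of such factors from distinct windows has second moment $\lesssim1$.
- If $x$ avoids $\mathcal C$ in window $j$, every monomial has $K$ centered factors. Hence $U_j(\mathcal C)$ has second moment $\lesssim\ell_j^{-K}$.
- If $x$ stays in $\mathcal C$ throughout window $j$, the same bound holds for $1-U_j(\mathcal C)$.

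Fix $b$. Let $\mathcal C_1=\{b\}$ and $\mathcal C_j=\{v:q_{bv}\ge\ell_j^{-M}\}$ for $j\ge2$. Define

$$\Phi_b=\prod_{j=1}^mU_j(\mathcal C_j).$$

*Second moment.* Condition on $x_0=c$ and put $\Lambda=\min(1,\ell^Aq_{cb})$. Let $\nu$ be the first $j\le m$ such that $x$ visits $\mathcal C_j$ in window $j$, with $\nu=\infty$ if there is none.

For $v\in\mathcal C_j$, Lemma 1 gives $q_{cv}\le q_{cb}/q_{vb}\lesssim\ell_j^{MX}q_{cb}$. Hence $p_j=\Pr[\nu=j]\lesssim\ell_j^Aq_{cb}$. On $\{\nu=j\}$, we have $\mathbb E[\Phi_b^2\mid x]\lesssim w_j$, where $w_1=1$ and $w_j=\ell_{j-1}^{-K}=\ell_j^{-K/2}$ for $j\ge2$. Thus

$$p_1w_1\lesssim\Lambda,\qquad p_jw_j\lesssim\Lambda\ell_j^{-4}\quad(j\ge2).$$

The event $\{\nu=\infty\}$ contributes $\lesssim\ell_m^{-K}\le\Lambda\ell_{m+1}^{-4}$. It follows that $\mathbb E_c\Phi_b^2\lesssim\Lambda$.

*Truncation.* For $1\le i\le m$, the variable $\Phi^{[i]}=\mathrm I\{\nu\le i\}\prod_{j\le i}U_j(\mathcal C_j)$ is $\mathcal F_{\ell_i}$-measurable. We claim that

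$$\mathbb E_c(\Phi_b-\Phi^{[i]})^2\lesssim\Lambda\,\ell_{i+1}^{-3}.\tag{4}$$

The event $\{\nu>i\}$ contributes $\lesssim\Lambda\ell_{i+1}^{-4}$ by the bounds above. Let $E_i$ be the event that, for some $k>i$, the path is outside $\mathcal C_k$ at some time in window $k$. On $\{\nu=j\}$ with $j\le i$, telescoping the product over $k>i$ gives

$$\mathbb E[(\Phi_b-\Phi^{[i]})^2\mid x]\lesssim w_j\big(\ell_{i+1}^{-K}+\mathrm I\{E_i\}\big).$$

If $v\in\mathcal C_j$, $v'\notin\mathcal C_k$ and $k>j$, then $q_{vv'}\le q_{bv'}/q_{bv}\le\ell_k^{-M/2}$. Apply the strong Markov property at the first visit to $\mathcal C_j$ in window $j$. Lemma 1 gives

$$\Pr[E_i\mid\nu=j]\lesssim\sum_{k>i}\ell_k^{X-M/2}\lesssim\ell_{i+1}^{-3}.$$

Summing over $j$ proves (4).

*Sizes.* For $t\ge\ell_m$, the gate $\Phi_b$ is $\mathcal F_t$-measurable. For $\ell_i\le t<\ell_{i+1}$ with $i<m$, (4) gives

$$\mathbb E_c(\Phi_b-\mathbb E[\Phi_b\mid\mathcal F_t])^2\lesssim\Lambda\ell^{-1}(1+t)^{-2}.$$

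This settles both size claims for $t\ge\ell$. For $t<\ell$, it suffices to use second moments. We have shown that $\mathbb E_c\Phi_b^2\lesssim\ell^Aq_{cb}$. Moreover, $\Phi^{[1]}-U_1(\{b\})$ has second moment $\lesssim\ell^{-K}$, so (4) with $i=1$ gives $\mathbb E_c(\sum_b\Phi_b-1)^2\lesssim\ell^{-6}$. ∎

Slow mixing can inflate the variance of a time average by a factor $T$. For gated statistics, a correction of order one removes this effect. Define the linear operation

$$\overline w=w-\sum_c\mathbb E_c[w]\,\varphi_c(y_0).$$

**Lemma 3.** *Let $G^-$ and $G^+$ be backward and forward gates of sizes $\lambda^-$ and $\lambda^+$. Let $g$ be a function of the block $(x_k,y_k)_{0\le k\le L}$, and put $w=G^-g\,(G^+\circ S^L)$. Then*

$$\sigma_L^2(\overline w)\lesssim\mathcal E:=\mathbb E[\lambda^-(x_0)\,g^2\,\lambda^+(x_L)].$$

*Proof.* Given the block, the past and the future are independent, with laws determined by $x_0$ and $x_L$. Write $G^+=\mathbb E[G^+\mid x_0]+\sum_{i\ge0}\Delta_i$, where

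$$\Delta_i=\mathbb E[G^+\mid\mathcal F_{2^{i+1}-1}]-\mathbb E[G^+\mid\mathcal F_{2^i-1}].$$

The term $G^-g\,(\Delta_i\circ S^L)$ has second moment at most $4^{-i}\mathcal E$. It is $\mathcal F_{L+2^{i+1}-1}$-measurable and centered given $\mathcal F_{L+2^i-1}$. It is therefore orthogonal to its shifts by $2^i$ or more, and its $\sigma_L^2$ is at most $2^{1-i}\mathcal E$. The square roots of these bounds are summable.

We may thus replace $G^+$ by its conditional mean, at a cost $\lesssim\sqrt{\mathcal E}$ in $\sigma_L$. The same argument in reversed time then does so for $G^-$. What remains of $\overline w$ is

$$\big(\mathbb E[w\mid\text{block}]-\mathbb E[w\mid x_0]\big)+\sum_c\mathbb E_c[w]\big(\mathrm I\{x_0=c\}-\varphi_c(y_0)\big).$$

Since $\pi\ge\kappa$, this has second moment $\lesssim\mathcal E$. It is $\mathcal F_L$-measurable and centered given $\mathcal F_{-1}$, so it is orthogonal to its shifts by $2L$ or more. ∎

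### 4.2. The Size of the Fisher Information

As a first use of gates, we show that (3) is tight.

**Proposition 1.** *We have $I(\xi)\asymp\|\xi\|^2$, and*

$$V_{ab}^2\lesssim I_2(V,0)\quad(a\ne b),\qquad I_d(V,0)+\|W\|_{\rm F}^2\lesssim I_d(V,W)\quad(d\ge3).\tag{5}$$

*Proof.* First let $W=0$, and fix $a\ne b$. Apply Lemma 2 with a constant $\ell$ so large that $\mathbb E_b\sum_{b'}\Phi_{b'}\ge1/2$. Some $b'$ then has $\mathbb E_b\Phi_{b'}\ge1/(2X)$. The size bound forces $q_{bb'}\gtrsim1$. By Lemma 1, $q_{b'b}\gtrsim1$, and so $q_{cb'}\lesssim q_{cb}$ for all $c$.

Rescaling $\Phi_{b'}$ gives a forward gate $G^+$ of size $\lesssim q_{cb}$ with $\mathbb E_bG^+=1$. In the same way, there is a backward gate $G^-$ of size $\lesssim q_{ac}$ with $\mathbb E_aG^-=1$. Consider

$$f=G^-\varphi_a(y_0)\big(\varphi_b(y_1)\,(G^+\circ S)-P_{ab}\big).$$

We have $\mathbb E_cf=0$ for all $c$, so $f=\overline f$. Lemma 3, applied to each of the two terms, gives

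$$\sigma^2(f)\lesssim\sum_{c,c'}q_{ac}P_{cc'}q_{c'b}+P_{ab}^2\lesssim q_{ab}.$$

Under another transition matrix $P'$, the mean of $f$ is $\pi'_a\,\mathbb E'_aG^-\,(P'_{ab}\mathbb E'_bG^+-P_{ab})$. Hence

$$\partial_\xi\mathbb Ef=\pi_a\big(V_{ab}+P_{ab}\,\partial_\xi\mathbb E_bG^+\big).$$

Now $\partial_\xi\mathbb E_bG^+=\sum_{j\ge0}\mathbb E_b[G^+\,(s_X\circ S^{jX})]$. The term $j=0$ is $O(\sqrt{J_X})$. The sum of the scores with $2^i\le j<2^{i+1}$ is centered given $\mathcal F_{2^i}$ and has second moment $\lesssim2^iJ_X$. By the gate property, it contributes $O(2^{-i/2}\sqrt{J_X})$. Thus $|\partial_\xi\mathbb E_bG^+|\lesssim\|\xi\|$ by (3), and

$$|V_{ab}|\lesssim\sqrt{q_{ab}I(\xi)}+q_{ab}\|\xi\|.$$

Taking $G^\pm=1$ instead gives a statistic of order two with $\sigma^2(f)\lesssim1$ and derivative $\pi_aV_{ab}$. This proves the first part of (5). Combining the two bounds,

$$\frac{V_{ab}^2}{q_{ab}}\lesssim I(\xi)+\min\Big(q_{ab}\|\xi\|^2,\frac{I(\xi)}{q_{ab}}\Big)\le I(\xi)+\|\xi\|\sqrt{I(\xi)}.$$

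Summing over $a\neq b$ yields $\|\xi\|^2\lesssim I(\xi)$.

Now let the sensor be unknown. By Assumption 2, $P^*B$ and $PB$ have bounded right inverses. So there are bounded functions $u,v$ with $\mathbb E_cu(y_{-1})=\mathbb E_cv(y_1)=\mathrm I\{c=a\}$. Put

$$f=u(y_{-1})\big(\mathrm I\{y_0=j\}-B_{aj}\big)v(y_1).$$

Again $f=\overline f$, and Lemma 3 gives $\sigma^2(f)\lesssim1$. Given $x_0=c$, the three factors are independent. For $c\ne a$, two of their means vanish at the true parameter. Hence $\partial_\xi\mathbb Ef=\pi_aW_{aj}$, and $\|W\|_{\rm F}^2\lesssim I_3(\xi)$.

By (3), $I(0,W)\lesssim\|W\|_{\rm F}^2$. The triangle inequality now gives the second part of (5), both for $I_d$ and for $I$. This completes the lower bound on $I$. ∎

### 4.3. Constructing the Moment Condition

Fix $\xi\ne0$ and an order $d$ larger than a suitable constant.

**Step 1. Choosing the Block Length.** Let $k_0=\lfloor d/(8X)\rfloor$. By (2),

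$$\sum_{k=k_0+1}^{2k_0}\big(J_{2X(k-1)}-J_{2Xk}\big)\le J_{2Xk_0}\le2k_0J_X .$$

We can therefore choose $L=2Xk$ such that

$$d\lesssim L\le d/2,\qquad J_{L-2X}-J_L\le2J_X.\tag{6}$$

**Step 2. Gating the End States.** Let $\ell=\lceil L^{1/(2A+5)}\rceil$. Let $\Phi_b^+$ be the gates of Lemma 2, shifted by $L$, and let $\Phi_a^-$ be the corresponding backward gates. Write $s^{ab}=s_L(a,y_{1:L},b)$ and put

$$w=\sum_{a,b}\Phi_a^-\,s^{ab}\,\Phi_b^+ .$$

**Step 3. Centering.** The moment condition is $f=\overline w$. It is a function of the observations alone, of order at most $d/2+C\log\log(T+3)$.

### 4.4. Analysis of the Moment Condition

#### 4.4.1. Efficiency

**Theorem 1.** *There are $C,\gamma>0$, depending only on $\kappa$, such that every HMM satisfying Assumptions 1 and 2 has*

$$\mathrm{eff}_d\ge1-Cd^{-\gamma}\qquad\text{for all }d\ge C\log\log(T+3).$$

*Proof.* For $C$ large, the statistic $f$ above has order $d$. The main point is that the cost of inserting wrong end states does not grow with $L$:

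$$\Delta:=\sum_{a,b}\mathbb E\big[q_{ax_0}\,q_{x_Lb}\,(s^{ab}-s_L)^2\big]\lesssim J_X.\tag{7}$$

To prove this, let $s^\circ=s_{L-2X}\circ S^X$ and $\tilde s=s_X+s^\circ+s_X\circ S^{L-X}$. The three summands are orthogonal. Their sum is the score of the block when $x_X$ and $x_{L-X}$ are also revealed, so $s_L=\mathbb E[\tilde s\mid x_0,y_{1:L},x_L]$. By (6),

$$\mathbb E(\tilde s-s_L)^2=2J_X+J_{L-2X}-J_L\le4J_X .$$

Hence $\mathbb E(s_L-s^\circ)^2\le12J_X$.

Write $\mu(c,y,c')=\Pr[y_{X+1:L-X},\,x_{L-X}=c'\mid x_X=c]$. By Assumption 1 and Lemma 1,

$$\Pr[x_0=a,\,x_X=c,\,y_{1:L}=y,\,x_{L-X}=c',\,x_L=b]\asymp q_{ac}\,\mu(c,y,c')\,q_{c'b}.\tag{8}$$

Therefore, with the sum taken over all indices,

$$\Delta\lesssim\sum q_{aa_0}q_{a_0c}\,\mu(c,y,c')\,q_{c'b_0}q_{b_0b}\,\big[(s^{ab}-s^\circ)^2+(s^{a_0b_0}-s^\circ)^2\big].$$

Here $s^\circ$ depends only on $(c,y,c')$. For the first square, use $q_{aa_0}q_{a_0c}\le q_{ac}$ and $q_{c'b_0}q_{b_0b}\le q_{c'b}$. For the second, use $q_{aa_0},q_{b_0b}\le1$. By (8), both resulting sums are $\lesssim\mathbb E(s_L-s^\circ)^2$. This proves (7).

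Let $Z^\pm=\sum_b\Phi_b^\pm$. Then

$$w-s_L=\sum_{a,b}\Phi_a^-(s^{ab}-s_L)\Phi_b^++(Z^--1)\,s_L\,Z^++s_L\,(Z^+-1).$$

Since $\overline{s_L}=s_L$, the error $e=f-s_L$ equals $\overline{w-s_L}$. Lemmas 2 and 3 and (7) give

$$\sigma_L^2(e)\lesssim\ell^{2A+4}J_X+J_L/\ell .$$

By (3), Proposition 1 and (2), $J_X\lesssim I(\xi)\le J_L/L$. Thus $\vartheta:=\sigma_L(e)/\sqrt{J_L}\lesssim d^{-\gamma}$, with $\gamma=1/(4A+10)$. We may assume $\vartheta<1$.

The error $e$ involves only the observations, $x_0$ and $x_L$. So (2) gives $\partial_\xi\mathbb Ef\ge(1-\vartheta)J_L$. Also $\sigma^2(f)\le L(1+\vartheta)^2J_L$. Hence

$$I_d(\xi)\ge\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2\frac{J_L}{L}\ge(1-4\vartheta)\,I(\xi).\qquad∎$$

#### 4.4.2. Computational Cost

The statistic $f$ uses lags $\lesssim d+T^{2X}$, but the individual lagged tuples never have to be counted. It is a linear combination of products of at most $d$ sliding-window symbol frequencies. The windows depend only on $\kappa$ and on two integers $L,m\le d$.

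Given an upper bound on $T$, one fixed list of at most $d^2Y^d+Y$ such products therefore serves all parameters and all directions. For $d\asymp\log\log T$, the list has $(\log T)^{O(1)}$ entries, and their time averages can be accumulated in one sweep. Optimally weighted matching of this list has the efficiency stated in Theorem 1. As usual, one linearized least-squares step from a $\sqrt N$-consistent moment estimate is asymptotically sufficient (van der Vaart, 1998, Section 5.7). That step does not revisit the data.

## 5. Choice of the Order

We call $P$ *two-scale with rate $\varepsilon$* if the states are partitioned into regimes such that $P_{ab}\ge\kappa$ within a regime and $\kappa\varepsilon\le P_{ab}\le\varepsilon$ between regimes. A transition between regimes is a *switch*.

With at least two regimes, $q_{ab}\asymp P_{ab}$ and $T\asymp1/\varepsilon$. The upper bound on $T$ is Doeblin's. The lower bound follows from Kemeny's identity, which equates $\sum_{i\ge2}(1-\lambda_i)^{-1}$ with the mean hitting time of a $\pi$-distributed target.

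**Theorem 2.** *There is $\varepsilon_0>0$, depending only on $\kappa$, with the following property. Let Assumptions 1 and 2 hold. Let $P$ be two-scale with rate $\varepsilon\le\varepsilon_0$, and suppose that at least two regimes contain more than one state. Then, for all $d\ge2$,*

$$c\,\varepsilon^{2^{2-d}}\le\mathrm{eff}_d\le C\,\varepsilon^{2^{2-d}},\qquad \mathrm{eff}_d^{\rm con}\le C^d\varepsilon .$$

*For an unknown sensor, the lower bound is asserted for $d\ge3$.*

**Corollary 1.** *Fix $\kappa\le1/10$ and $\eta\in(0,1)$. Let $d^*(T)$ be the least order that has efficiency at least $\eta$ in every model satisfying Assumptions 1 and 2 with time-constant at most $T$. For large $T$,*

$$\log_2\log T-C_\eta\le d^*(T)\le C\log\log T+C_\eta ,$$

*where $C_\eta$ depends only on $\kappa$ and $\eta$. With consecutive tuples, the order must be at least $c\log T-C_\eta$.*

*Proof.* The upper bound is Theorem 1. For the lower bounds, apply Theorem 2 to

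$$P=\begin{bmatrix}(1-2\varepsilon)P_1&\varepsilon\mathbb 1\mathbb 1^T\\ \varepsilon\mathbb 1\mathbb 1^T&(1-2\varepsilon)P_1\end{bmatrix},\qquad P_1=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},$$

with a $4\times4$ sensor that has $0.7$ on the diagonal and $0.1$ elsewhere. Its time-constant is $1/(4\varepsilon)$. ∎

The rest of this section proves Theorem 2. Let $P_0$ be obtained from $P$ by moving the switching probabilities of each row to the diagonal. Then $P_0\le(1+C\varepsilon)P$. Define $P_0^*$ from $P^*$ in the same way.

### 5.1. Upper Bound on the Efficiency

Let $f$ have order $d$. Choose two distinct regimes $\mathcal R$ and $\mathcal R'$, with states $a\ne a'$ in $\mathcal R$ and $b\ne b'$ in $\mathcal R'$.

**Step 1. Sensor Noise Controls Differences.** For a function $H$ of the hidden path, let $\nabla_{k,c}H$ be its value with $x_k$ set to $c$, minus its value with $x_k$ set to $1$. A *labeled set* $\omega$ is a finite set of times $k$, each with a state $c_k$. Put $\nabla_\omega=\prod_{k\in\omega}\nabla_{k,c_k}$.

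Let $h$ be a local function of $y$, and let $H=\mathbb E[h\mid x]$. Then

$$\nabla_\omega H(x)=\mathbb E\Big[h\prod_{k\in\omega}\frac{B_{c_ky_k}-B_{1y_k}}{B_{x_ky_k}}\,\Big|\,x\Big].$$

Given $x$, the factors in the product are independent, centered and bounded by $1/\kappa$. Products over different sets of times are orthogonal, and each set has $X^{|\omega|}$ labelings. Bessel's inequality therefore gives

$$\operatorname{Var}(h\mid x)\ge\sum_{\omega\ne\emptyset}(2\beta)^{|\omega|}(\nabla_\omega H(x))^2,\qquad\beta=\frac{\kappa^2}{2X}.$$

Let $F=\sum_{k\in\mathbb Z}\mathbb E[f\circ S^k\mid x]$. This sum is formal, but $\nabla_\omega F$ is a finite sum for $\omega\ne\emptyset$. Apply the last inequality to $h=\sum_{k=1}^Nf\circ S^k$, take expectations, divide by $N$ and let $N\to\infty$. We obtain

$$\sigma^2(f)\ge\sum_{\omega:\ \min\omega=0}(2\beta)^{|\omega|}\,\mathbb E(\nabla_\omega F)^2 .$$

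Each $\omega$ has $|\omega|\le2^{|\omega|}$ translates containing a given time $k$. Hence $\sum_{\omega\ni k}\beta^{|\omega|}\mathbb E(\nabla_\omega F)^2\le\sigma^2(f)$. Define

$$\mathcal N_H(x)=\sum_\omega\beta^{|\omega|}(\nabla_\omega H(x))^2,$$

where the empty set is included. We have shown that

$$\mathbb E\,\mathcal N_H\lesssim\sigma^2(f)\qquad\text{whenever }H=\nabla_\omega F\text{ and }|\omega|=2.\tag{9}$$

Such an $H$ has order $d-2$ as a function of the hidden path.

**Step 2. Low-Order Functions Cannot Concentrate on a Switch.** Conditioning on a switch at time zero can increase the second moment of a general function by a factor of order $1/\varepsilon$. For functions of order $m$, the next lemma improves the resulting bound by $\varepsilon^{2^{-m}}$.

**Lemma 4.** *If $H$ is a function of the hidden path of order $m\ge0$, then*

$$\mathbb E\big[\,|H|\;\big|\;x_0=a,x_1=b\big]^2\lesssim\varepsilon^{2^{-m}-1}\,\mathbb E\,\mathcal N_H ,$$

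*with a constant independent of $m$.*

*Proof.* The case $m=0$ is trivial, so let $m\ge1$. We first prove a deterministic inequality. Suppose that $x^{(0)},\dots,x^{(n-1)}$ are paths such that $x^{(t)}$ and $x^{(t-1)}$ differ only at time $t$. Then

$$H(x^{(0)})^2\lesssim n^{-2^{-m}}\sum_{t<n}\mathcal N_H(x^{(t)}).\tag{10}$$

Normalize the sum on the right to be one. Put $g_\omega(t)=\nabla_\omega H(x^{(t)})$ and

$$Q_j=\sum_{|\omega|=j}\max_tg_\omega(t)^2 .$$

Then $Q_{m+1}=0$ and $\sum_{|\omega|=j}\sum_tg_\omega(t)^2\le\beta^{-j}$.

The increment $g_\omega(t)-g_\omega(t-1)$ vanishes if $t\in\omega$. Otherwise, it is a difference of two terms of the form $g_{\omega\cup\{(t,c)\}}(t)$. Hence

$$\sum_{|\omega|=j}\sum_t\big(g_\omega(t)-g_\omega(t-1)\big)^2\le2(j+1)\,Q_{j+1}.$$

Every real sequence of length $n$ satisfies the discrete Agmon inequality

$$\max_tg(t)^2\le\frac1n\sum_tg(t)^2+2\Big(\sum_tg(t)^2\Big)^{1/2}\Big(\sum_t(g(t)-g(t-1))^2\Big)^{1/2},$$

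which follows by telescoping $g^2$ from its minimum. Summing over $\omega$ and applying Cauchy–Schwarz gives

$$Q_j\le\beta^{-j}n^{-1}+\big(8(j+1)\beta^{-j}Q_{j+1}\big)^{1/2}.$$

Let $K_0=2/\beta\ge4$, so that $(j+1)\beta^{-j}\le K_0^j$. Downward induction from $j=m$ gives $Q_j\le K_0^{j+3}n^{-2^{j-m}}$, because $K_0^j+\sqrt8\,K_0^{j+2}\le K_0^{j+3}$. The case $j=0$ is (10).

Now draw $x$ given $x_0=a$ and $x_1=b$. Let $n$ be the length of the stay in $\mathcal R'$ that starts at time $1$, truncated at $\lceil1/\varepsilon\rceil$. Each value below the truncation has probability at most $X\varepsilon$. Since $2^{-m}\le1/2$, it follows that $\mathbb E\,n^{-2^{-m}}\lesssim\varepsilon^{2^{-m}}$.

Let $z$ be an independent $P_0$-chain with $z_0=a$. Form $x^{(t)}$ by replacing $x_1,\dots,x_t$ with $z_1,\dots,z_t$. This delays the switch by $t$ steps.

On $\{t<n\}$, the law of $x^{(t)}$ has density at most $(1+C\varepsilon)^t/(\kappa^2\varepsilon)\lesssim1/\varepsilon$ with respect to the stationary law. It is supported on paths that first leave $\mathcal R$ after time zero at time $t+1$. These supports are disjoint for different $t$, so

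$$\mathbb E\sum_{t<n}\mathcal N_H(x^{(t)})\lesssim\varepsilon^{-1}\,\mathbb E\,\mathcal N_H .$$

Take square roots and expectations in (10), and apply Cauchy–Schwarz. ∎

**Step 3. A Direction That Acts Only Near Switches.** We perturb the dependence between the state from which $\mathcal R$ is left and the state in which $\mathcal R'$ is entered. An $O(\varepsilon)$ adjustment removes the effect of this perturbation on the slow modes.

Let $\Pi=\lim_kP_0^k$ and $\rho=1-\kappa/2$. Doeblin's bound gives $\|P_0^k-\Pi\|\lesssim(1-\kappa)^k$. Thus $(\zeta-P_0)^{-1}$ is bounded on the circle $|\zeta|=\rho$. For small $\varepsilon$, the resolvent $(\zeta-P)^{-1}$ differs from it by $O(\varepsilon)$ there. With $\delta_b$ denoting a unit row vector, define the real vector

$$v=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}(\delta_b-\delta_{b'})(\zeta-P)^{-1}\,d\zeta .$$

Then $v\mathbb 1=0$. Since $(\delta_b-\delta_{b'})\Pi=0$, inserting $\zeta^j$ in the integral gives

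$$vP^j=(\delta_b-\delta_{b'})P_0^j+O(\varepsilon\rho^j).$$

The entries of $vP^j$ are therefore $O(\rho^j)$ on $\mathcal R'$ and $O(\varepsilon\rho^j)$ elsewhere. With absolute values taken elementwise, this implies

$$\big[\,|vP^j|\,P\,\big]_c\lesssim\rho^jP_{c'c}\qquad\text{for all }c'\in\mathcal R'\text{ and all }c.\tag{11}$$

Define $u$ in the same way from $P^*$, $a$ and $a'$. Let $\xi=(V,0)$, where $V_{cc'}=u_cv_{c'}/\pi_c$. Then $V\mathbb 1=0$ and $\pi^TV=0$. Also $V_{ab}\gtrsim1$, so Proposition 1 gives

$$I(\xi)\gtrsim1/\varepsilon.\tag{12}$$

**Step 4. Bounding the Derivative.** The direction $\xi$ leaves $\pi$ unchanged. Differentiate each transition in turn, and shift it to time zero. For all large $N$, this gives

$$\partial_\xi\mathbb Ef=\sum_{c,c'}u_cv_{c'}\,\mathbb E[F_N\mid x_0=c,x_1=c'],\qquad F_N=\sum_{|k|\le N}\mathbb E[f\circ S^k\mid x].$$

Transitions outside the window of $f$ contribute nothing, because $V\mathbb 1=0$ and $\pi^TV=0$. The right-hand side is the integral of $F_N$ against a product of two signed measures, one for times $\le0$ and one for times $\ge1$. Each has total mass zero.

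Let $z$ be an independent reference path with $z_0=a$ and $z_1=b$, continued backward by $P_0^*$ and forward by $P_0$. Replace $x_1,x_2,\dots$ successively by $z_1,z_2,\dots$, and telescope. Do the same with $x_0,x_{-1},\dots$. Terms in which an entire half of the path has been replaced integrate to zero.

There remains one term for each $i\ge0$ and $j\ge1$. It is a mixed difference at the times $-i$ and $j$, and it involves $x$ only at times $\le-i$ and $\ge j$. Its absolute value is $\lesssim\sum_\omega|\nabla_\omega F(x^{ij})|$. Here $\omega$ runs over the labelings of $\{-i,j\}$, and $x^{ij}$ equals $z$ on $[-i,j]$ and $x$ elsewhere. We have replaced $F_N$ by $F$, since for large $N$ it contains every shift of $f$ that involves both halves of the path.

The future marginal from time $j$ onward is the chain started from the signed vector $vP^{j-1}$. We bound the integral by starting it from $|vP^{j-1}|$ instead, and do likewise for the past. By (11) and its reversed version, the resulting measure of $x^{ij}$ is at most $C(\rho(1+C\varepsilon))^{i+j}$ times the law of $x$ given $x_0=a$ and $x_1=b$. These factors are summable for small $\varepsilon$, so

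$$|\partial_\xi\mathbb Ef|\lesssim\sup_{|\omega|=2}\mathbb E\big[\,|\nabla_\omega F|\;\big|\;x_0=a,x_1=b\big].\tag{13}$$

Lemma 4 with $m=d-2$, together with (9), now gives $I_d(\xi)\lesssim\varepsilon^{2^{2-d}-1}$. Comparing with (12) proves the upper bound on $\mathrm{eff}_d$.

Finally, let $f$ depend on $d$ consecutive observations. Each $H=\nabla_\omega F$ in (13) then depends on at most $2d$ times. For any two paths $x$ and $x'$, expanding the substitution of $x'$ for $x$ into differences gives

$$|H(x')|\le\sum_{\omega'}|\nabla_{\omega'}H(x)|\le(1+X/\beta)^d\,\mathcal N_H(x)^{1/2}.$$

By (9), $\sup H^2\le C^d\sigma^2(f)$. With (12) and (13), this gives $\mathrm{eff}_d^{\rm con}\le C^d\varepsilon$.

### 5.2. A Matching Moment Condition

Put $m=d-2$ and $\Gamma=\varepsilon^{-2^{-m}}$. By (3) and (5), it suffices to show that

$$\|\xi\|^2\lesssim\Gamma\,I_d(\xi)\qquad\text{for all }\xi=(V,0).\tag{14}$$

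For $d=2$, this follows from the first part of (5). Let $m\ge1$, and suppose for now that $\Gamma\ge\Gamma_0$, where $\Gamma_0\ge4$ is a large constant. The entries of $V$ within a regime are again covered by (5).

Fix states $a$ and $b$ in different regimes. Let $\psi$ be the sum of $\varphi_c$ over the regime of $b$. Define $D=D_1\cdots D_m$, where

$$D_j=\frac1{n_j}\sum_{n_j\le k<2n_j}\big(\psi(y_{3k+2})-\psi(y_{-3k-1})\big),\qquad n_j=\big\lceil C_1\Gamma^{2^{j-1}}\big\rceil .$$

The windows are disjoint, and $n_m\lesssim\varepsilon^{-1/2}$. Given $x$, the $D_j$ are independent with means in $[-1,1]$. We choose the constant $C_1\ge1$ so that their conditional variances are at most $\frac12\Gamma^{-2^{j-1}}$.

The conditional mean of $D_j$ vanishes unless a switch occurs in $[-6n_j,6n_j]$. Such a switch has probability $\lesssim\varepsilon n_j$. Splitting according to the first $j$ for which there is one,

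$$\mathbb ED^2\lesssim\sum_{j=1}^m\varepsilon n_j\,2^{-j}\,\Gamma^{1-2^{j-1}}+\Gamma^{1-2^m}\lesssim\varepsilon\Gamma .$$

Consider the statistic of order $d$

$$f=\varphi_a(y_0)\big(\varphi_b(y_1)D-P_{ab}\big).$$

With $\iota=\mathrm I\{x_0=a,x_1=b\}$, write $f=g_0+g_1+g_2+e$, where

$$\begin{aligned}g_0&=(\varphi_a(y_0)\varphi_b(y_1)-\iota)D,&\qquad g_1&=\iota-P_{ab}\,\mathrm I\{x_0=a\},\\ g_2&=P_{ab}(\mathrm I\{x_0=a\}-\varphi_a(y_0)),& e&=\iota\,(D-1).\end{aligned}$$

The product $D$ uses only times congruent to $2$ modulo $3$. The shifts of $g_0$ by multiples of three are therefore orthogonal, and $\sigma^2(g_0)\lesssim\varepsilon\Gamma$. The terms $g_1$ and $g_2$ are martingale differences with variance $\lesssim\varepsilon$. Both $g_0$ and $g_2$ have mean zero under every transition matrix, while $\partial_\xi\mathbb Eg_1=\pi_aV_{ab}$.

It remains to control $e$. We always have $\mathbb E[e^2\mid x]\lesssim\iota$. If $\iota=1$ and there is no other switch in $[-6n_m,6n_m]$, then every $D_j$ has conditional mean one, so $\mathbb E[e^2\mid x]\lesssim1/\Gamma$. Given $\iota=1$, another switch has probability $\lesssim\varepsilon n_m\lesssim1/\Gamma$. Hence

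$$\mathbb Ee^2\lesssim\varepsilon/\Gamma,\qquad(\mathbb E|e|)^2\le\mathbb E\iota\;\mathbb Ee^2\lesssim\varepsilon^2/\Gamma .$$

For $1\le k\le12n_m$, the covariance of $e$ and $e\circ S^k$ is $O(\varepsilon^2)$, because their product vanishes unless two specified switches occur. For larger $k$, the two windows are disjoint. Doeblin's bound $|[P^t]_{cc'}/\pi_{c'}-1|\lesssim(1-\kappa\varepsilon)^t$ then bounds the absolute covariance by $C(\mathbb E|e|)^2(1-\kappa\varepsilon)^{k-12n_m}$. Summing over $k$ gives $\sigma^2(e)\lesssim\varepsilon/\Gamma$.

For a two-scale chain, $J_1=\sum_{c,c'}\pi_cV_{cc'}^2/P_{cc'}\lesssim\|\xi\|^2$. So (2) gives $(\partial_\xi\mathbb Ee)^2\lesssim\varepsilon\|\xi\|^2/\Gamma$. Since $\sigma^2(f)\lesssim\varepsilon\Gamma$, we conclude that

$$V_{ab}^2/\varepsilon\lesssim\Gamma\,I_d(\xi)+\|\xi\|^2/\Gamma .$$

Sum over $a$ and $b$. For $\Gamma_0$ large, the last term can be absorbed, which proves (14).

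If $\Gamma<\Gamma_0$, let $m'<m$ be the largest integer with $\varepsilon^{-2^{-m'}}\ge\Gamma_0$. We have $m'\ge1$ when $\varepsilon_0\le\Gamma_0^{-2}$, and $\varepsilon^{-2^{-m'}}<\Gamma_0^2$ by maximality. The case already proved gives $\|\xi\|^2\lesssim I_{m'+2}(\xi)\le I_d(\xi)$. This completes the proof of Theorem 2. ∎

## 6. Related Work

Moment estimators for HMMs based on consecutive triplets were developed by Hsu et al. (2012) and Anandkumar et al. (2012), among others. Kontorovich et al. (2013) use consecutive pairs. The closest work to ours is Mattila et al. (2020), who add lags to both types of estimator. For the chains of Theorem 2 with a known sensor, our bounds show that lags improve the worst-direction efficiency of optimally weighted pairs by at most a constant. For triplets, they improve it by a factor of order $\sqrt T$.

Tran et al. (2016) apply the optimal weighting of Hansen (1982) to triplets. Their optimality is relative to the chosen moments, and (1) measures what those moments omit. Mattila et al. (2017) reach the Cramér–Rao bound by returning to the data for a Newton step on the likelihood. Rydén (1994) studies estimators built from the likelihoods of consecutive blocks. By Theorem 2, such blocks can require length $\Omega(\log T)$ for a fixed efficiency.

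In other regimes, low-order moments lose little. Abraham et al. (2023) show that consecutive triplets attain minimax rates for two-state HMMs near independence, with the spectral gap bounded below. Balanov et al. (2026) prove near-efficiency of the generalized method of moments in Gaussian latent-variable models with independent samples and a weak signal. We know of no earlier result that determines the order needed for efficiency as the mixing slows down.

Several of our tools are classical: the comparison of scores under revealed data, orthogonal expansions for independent variables (Hoeffding, 1948), and Agmon's inequality. Two-scale chains go back to Simon and Ando (1961), and optimal filtering under slow switching was analyzed by Khasminskii and Zeitouni (1996). Koehler and Mossel (2022) prove limitations of low-degree polynomials for a different latent Markov problem, reconstruction on trees. A similar doubly logarithmic threshold, arising from repeated square roots, is known for the number of batches in bandit problems (Perchet et al., 2016).

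## 7. Conclusion

Non-consecutive correlations can bring moment estimators arbitrarily close to the efficiency of ML, and the order needed in the worst case is $\Theta(\log\log T)$. For chains that switch between multi-state regimes, the efficiency at order $d$ is $T^{-2^{2-d}}$ up to constants. The information that is hardest to capture concerns the states immediately before and after a switch.

Our results compare asymptotic covariances. They do not say how many samples are needed before the asymptotics apply, and we have not optimized the dependence on $\kappa$, and hence on the number of states. Chains with rare states and nearly periodic chains lie outside Assumption 1, and the order they require remains open.

## References

Abraham, K., Gassiat, E., and Naulet, Z. Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 2023. arXiv:2106.12936.

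Anandkumar, A., Hsu, D., and Kakade, S. M. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

Balanov, A., Bendory, T., and Edidin, D. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095, 2026.

Bickel, P. J., Ritov, Y., and Rydén, T. Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Annals of Statistics*, 26, 1998.

Cappé, O., Moulines, E., and Rydén, T. *Inference in Hidden Markov Models*. Springer, 2005.

Hansen, L. P. Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1982.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Hsu, D., Kakade, S. M., and Zhang, T. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78, 2012.

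Khasminskii, R. and Zeitouni, O. Asymptotic filtering for finite state Markov chains. *Stochastic Processes and their Applications*, 63, 1996.

Koehler, F. and Mossel, E. Reconstruction on trees and low-degree polynomials. In *NeurIPS*, 2022.

Kontorovich, A., Nadler, B., and Weiss, R. On learning parametric-output HMMs. In *ICML*, 2013.

Mattila, R., Rojas, C. R., Krishnamurthy, V., and Wahlberg, B. Asymptotically efficient identification of known-sensor hidden Markov models. *IEEE Signal Processing Letters*, 24, 2017.

Mattila, R., Rojas, C. R., Moulines, E., Krishnamurthy, V., and Wahlberg, B. Fast and consistent learning of hidden Markov models by incorporating non-consecutive correlations. In *ICML*, 2020.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 44, 2016.

Rydén, T. Consistent and asymptotically normal parameter estimates for hidden Markov models. *Annals of Statistics*, 22, 1994.

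Simon, H. A. and Ando, A. Aggregation of variables in dynamic systems. *Econometrica*, 29, 1961.

Tran, D., Kim, M., and Doshi-Velez, F. Spectral M-estimation with applications to hidden Markov models. In *AISTATS*, 2016.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.
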